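# Localized Risk Bounds for Transductive Learning from a Single Random Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive learning, the training set is drawn without replacement from a finite population, and fast rates come from deviation bounds that adapt to the second moment of each excess loss. The main theorem of Zhu, Li and Liu turns a bound valid at each fixed localization radius into such an adaptive bound, with no sub-root assumption. Its known proof peels the class into geometric shells. We prove the theorem, with the same hypotheses and constants, by applying the assumed bound at one random radius. The proof needs no grid, no shells and no union bound, and it uses no auxiliary lemma. We also recover the resulting risk bound for empirical risk minimization and show that the logarithmic factor in the confidence level is necessary.

## 1 Introduction

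A transductive learner receives the labels of a random part of a finite population and must predict the remaining labels [Vapnik, 1998]. Fast rates in this setting rely on localization: an excess loss with a small second moment fluctuates less than one with a large second moment. Concentration inequalities control all functions whose second moment is at most a radius fixed in advance. The radius of the learned function, however, depends on the training set.

The main theorem of [Zhu *et al.*, 2025], Theorem 1 there, closes this gap for any non-decreasing bound. Its authors follow the peeling argument of [Xu and Zeevi, 2024], which is the simplest earlier proof that we know. That argument discretizes the radii, makes the bound hold on the whole grid, and then transfers it from the grid to each function.

Discretization turns out to be unnecessary. A function that violates the desired conclusion also violates the assumed bound on an entire interval of radii $[s/\lambda,s]$. All such intervals have the same length on the logarithmic scale, so a log-uniform radius detects a violation equally well wherever it occurs.

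The contributions are as follows.

1. We prove the main theorem of [Zhu *et al.*, 2025] at full strength by estimating the probability of one event in two ways. The complete proof is the two paragraphs after Theorem 1.

2. We derive the risk bound for empirical risk minimization (ERM) from it, so that this bound is also free of peeling.

3. We show by a transductive example that the logarithmic factor cannot be removed, and that the factor given by our proof is within an additive $1$ of the best possible.

The last two items are complements. They are proved in the Appendix and are not used in the proof of the main theorem.

## 2 Related Work

Peeling is a standard device in empirical process theory [van de Geer, 2000]. [Bartlett *et al.*, 2005] combined it with reweighting and sub-root functions, and [Tolstikhin *et al.*, 2014] carried that analysis over to sampling without replacement. The recent transductive bounds of [Yang, 2026] also use peeling with a sub-root function.

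The closest work is [Xu and Zeevi, 2024], which showed that monotonicity of the bound is enough (Propositions 1, 3 and 4 of the arXiv version). [Zhu *et al.*, 2025] gave the transductive form that we prove here. A related lemma for a data-dependent radius, again proved by a union bound over shells, is Lemma 11 of [Xia and Wainwright, 2024].

Replacing a union bound by an average is an old idea. In sequential analysis, the method of mixtures [Robbins, 1970] is the continuous alternative to geometric epochs; see [Howard *et al.*, 2021]. The exchange of two averages in our proof is the one behind the constant-volume case of Occam's hammer [Blanchard and Fleuret, 2006, Proposition 2], and we claim no novelty for it. Our contribution is to apply it to the localization radius, where monotonicity turns an averaged guarantee into a uniform one. We are not aware of an earlier proof of the theorem along these lines.

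## 3 Preliminaries

### 3.1 Notations

Let $\boldsymbol Z_N=\{\mathbf z_1,\dots,\mathbf z_N\}$ be a fixed population. The training set $\boldsymbol Z_m$ consists of $m<N$ of its points, drawn uniformly without replacement. For a function $f$ on the population, write

$$E_Nf=\frac1N\sum_{\mathbf z\in\boldsymbol Z_N}f(\mathbf z),\qquad \hat E_mf=\frac1m\sum_{\mathbf z\in\boldsymbol Z_m}f(\mathbf z).$$

The loss $\ell(\mathbf w;\mathbf z)$ of a hypothesis $\mathbf w\in\mathcal W$ takes values in $[-B,B]$. Its overall risk is $R_N(\mathbf w)=E_N\ell(\mathbf w;\cdot)$, and $\mathbf w_N^*$ denotes a minimizer of $R_N$. The excess loss class is

$$\mathcal F^*=\{\ell(\mathbf w;\cdot)-\ell(\mathbf w_N^*;\cdot):\mathbf w\in\mathcal W\}.$$

It contains the zero function, and every $f\in\mathcal F^*$ satisfies $E_Nf^2\le 4B^2$.

### 3.2 Surrogate Functions

**Definition 1** (Meaningful surrogate function [Xu and Zeevi, 2024; Zhu *et al.*, 2025])**.** *A function $\psi_m(r;\delta)$ on $[0,\infty)\times(0,1)$ is a meaningful surrogate function if, for each $\delta$, the map $r\mapsto\psi_m(r;\delta)$ is non-negative, bounded and non-decreasing.*

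The function $\psi_m$ may depend on the training set, in which case these properties are required for each training set.

No measurability assumption is needed below. There are finitely many training sets, and for each of them both sides of (1) are monotone, hence Borel, functions of $r$.

## 4 Upper Bounds

We first prove the main theorem and compare the proof with peeling. We then turn to ERM.

### 4.1 Random Radius Method

**Theorem 1** ([Zhu *et al.*, 2025, Theorem 1])**.** *Let $\psi_m$ be a meaningful surrogate function. Suppose that for each fixed $r>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\sup_{f\in\mathcal F^*:\,E_Nf^2\le r}(E_N-\hat E_m)f\le\psi_m(r;\eta).\tag{1}$$

*Fix $\lambda>1$, $\delta\in(0,1)$ and $r_0\in(0,4B^2)$, and put $L=\log_\lambda\frac{4B^2\lambda}{r_0}$, so that $L>1$. Then, with probability at least $1-\delta$, all $f\in\mathcal F^*$ simultaneously satisfy*

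$$(E_N-\hat E_m)f\le\psi_m\Big(\max\{\lambda E_Nf^2,\,r_0\};\ \frac{\delta}{2L}\Big).\tag{2}$$

*Proof.* Draw $U$ uniformly from $[-1,L]$, independently of the training set. Let $A$ be the event that (1) fails for $r=r_0\lambda^U$ and $\eta=\delta/(2L)$. Conditioning on $U$ gives $\mathbb P(A)\le\eta$.

Now condition on a training set for which some $f$ violates (2). Write $\max\{\lambda E_Nf^2,r_0\}=r_0\lambda^v$, where $0\le v\le L$ because $E_Nf^2\le4B^2$. With probability $1/(L+1)$ we have $U\in[v-1,v]$. In that case $A$ occurs, since

$$E_Nf^2\le r_0\lambda^{v-1}\le r\qquad\text{and}\qquad (E_N-\hat E_m)f>\psi_m(r_0\lambda^v;\eta)\ge\psi_m(r;\eta).$$

Therefore $\mathbb P(\text{some }f\text{ violates (2)})\le(L+1)\,\mathbb P(A)\le(L+1)\eta\le\delta$. ∎

**Remark 1.** The last line shows that $2L$ can be replaced by $L+1$ in (2). Of the three properties in Definition 1, only monotonicity was used. The assumption entered only through $\mathbb P(A)\le\eta$. It therefore suffices that the failure probability of (1) be at most $\eta$ on average over the random radius, rather than at every radius.

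**Remark 2.** For comparison, the peeling proof of [Xu and Zeevi, 2024] has the following steps.

- (a) Construct the grid $r_k=\lambda^kr_0$, check that it reaches $4B^2$, and bound its rounded size.
- (b) Apply (1) at every grid point and take a union bound.
- (c) Locate the shell $r_{k-1}<E_Nf^2\le r_k$ containing a given $f$.
- (d) Use monotonicity to pass from $r_k$ to $\lambda E_Nf^2$.
- (e) Treat the functions with $E_Nf^2\le r_0$, which lie in no shell, and combine the two cases.

Our proof keeps (d) and replaces the other steps by one uniform draw. Nothing is rounded or counted, and the class is never partitioned. The functions in (e) need no separate treatment.

The peeling proof is itself short, so the gain lies in the structure of the argument and not in the constant. Indeed, a single union bound over $r_0,\dots,r_{\lceil L\rceil-1}$ gives the factor $\lceil L\rceil$, which is slightly smaller than $L+1$. Both factors are below the $2L$ that the theorem asks for.

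### 4.2 Upper Bounds for Empirical Risk Minimization

Let $\hat{\mathbf w}_m$ minimize the training error $\hat E_m\ell(\mathbf w;\cdot)$, and let

$$\mathcal L^*=E_N\Big[\ell(\mathbf w_N^*;\cdot)-\inf_{\mathbf w\in\mathcal W}\ell(\mathbf w;\cdot)\Big]$$

be the effective loss.

**Theorem 2** ([Zhu *et al.*, 2025, Theorem 3])**.** *Let $\psi_m$ be as in Theorem 1. Fix $\delta\in(0,1)$ and $r_0\in(0,4B^2)$, and put $\eta=\delta/\big(2\log_2\frac{8B^2}{r_0}\big)$. Let*

$$r^*=\sup\{r\ge0:\ r\le6B\psi_m(8r;\eta)\}$$

*be the largest fixed point of $r\mapsto6B\psi_m(8r;\eta)$. Then, with probability at least $1-\delta$,*

$$R_N(\hat{\mathbf w}_m)-R_N(\mathbf w_N^*)\le\max\Big\{\psi_m(24B\mathcal L^*;\eta),\ \frac{r^*}{6B},\ \frac{r_0}{48B}\Big\}.$$

**Remark 3.** The original statement gives the range of $r_0$ as $(0,1)$. We use the range inherited from Theorem 1, which ensures $\eta\in(0,1)$ for every $B$. The deduction from Theorem 1 is deterministic and is not new: its i.i.d. counterpart is Theorem 1 of [Xu and Zeevi, 2024]. We include it in Appendix A for completeness.

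## 5 Lower Bound for the Confidence Factor

One might hope for an even shorter argument that keeps the confidence level unchanged. The next result shows that the factor of order $L$ must appear in any proof.

**Theorem 3.** *Fix $B>0$, $\lambda>1$, $r_0\in(0,4B^2)$, $m\ge1$ and $0<C<\lceil L\rceil$. For all sufficiently large $N$, there are a finite hypothesis class with losses in $[-B,B]$, a deterministic $\psi_m$ satisfying the assumptions of Theorem 1, and a $\delta\in(0,1)$ with the following property. If $2L$ is replaced by $C$ in (2), then some $f\in\mathcal F^*$ violates (2) with probability greater than $\delta$.*

**Remark 4.** Together with Remark 2, this shows that $\lceil L\rceil$ is the smallest factor valid for all problems and all $\delta$. The factor $L+1$ exceeds it by at most $1$. The example, given in Appendix B, has $\lceil L\rceil$ functions whose intervals of radii are disjoint and whose violations rarely occur together. It concerns general surrogate functions and does not exclude better bounds under additional assumptions.

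## 6 Conclusion

The uniform localized bound for transductive learning follows from testing the fixed-radius bound at one log-uniform radius. The logarithm in the confidence level is the length of the range from which the exponent is drawn, and it cannot be avoided in general. The loss-dependent bound for ERM then follows without any further probabilistic argument.

## References

[Bartlett *et al.*, 2005] Peter L. Bartlett, Olivier Bousquet, and Shahar Mendelson. Local Rademacher complexities. *The Annals of Statistics*, 33(4):1497–1537, 2005.

[Blanchard and Fleuret, 2006] Gilles Blanchard and François Fleuret. Occam's hammer: a link between randomized learning and multiple testing FDR control. *arXiv:math/0608713*, 2006.

[Howard *et al.*, 2021] Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics*, 49(2):1055–1080, 2021.

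[Robbins, 1970] Herbert Robbins. Statistical methods related to the law of the iterated logarithm. *The Annals of Mathematical Statistics*, 41(5):1397–1409, 1970.

[Tolstikhin *et al.*, 2014] Ilya Tolstikhin, Gilles Blanchard, and Marius Kloft. Localized complexities for transductive learning. In *Conference on Learning Theory*, pages 857–884, 2014.

[van de Geer, 2000] Sara van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[Vapnik, 1998] Vladimir Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[Xia and Wainwright, 2024] Eric Xia and Martin J. Wainwright. Prediction aided by surrogate training. *arXiv:2412.09364*, 2024.

[Xu and Zeevi, 2024] Yunbei Xu and Assaf Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. *Mathematics of Operations Research*, 2024. Also *arXiv:2011.06186*.

[Yang, 2026] Yingzhen Yang. Even sharper bounds for transductive learning and its applications. *arXiv:2609.28459*, 2026.

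[Zhu *et al.*, 2025] Bowei Zhu, Shaojie Li, and Yong Liu. Towards improved risk bounds for transductive learning. In *Proceedings of the Thirty-Fourth International Joint Conference on Artificial Intelligence*, pages 7245–7253, 2025.

## Appendix

### A Proof of Theorem 2

Put $f=\ell(\hat{\mathbf w}_m;\cdot)-\ell(\mathbf w_N^*;\cdot)$, and let $e=E_Nf\ge0$ be the quantity to be bounded. We may assume $e>r_0/(48B)$.

The function $g=\ell(\mathbf w_N^*;\cdot)-\inf_{\mathbf w}\ell(\mathbf w;\cdot)$ satisfies $g\ge0$ and $f\ge-g$, so $|f|\le f+2g$. Since $|f|\le2B$,

$$2E_Nf^2\le4B\,E_N|f|\le4Be+8B\mathcal L^*\le\max\{8Be,\,16B\mathcal L^*\}.$$

Consequently $\max\{2E_Nf^2,r_0\}\le\max\{48Be,\,24B\mathcal L^*\}$.

By the definition of ERM, $\hat E_mf\le0$. On the event of Theorem 1 with $\lambda=2$, we obtain

$$e\le(E_N-\hat E_m)f\le\max\{\psi_m(48Be;\eta),\ \psi_m(24B\mathcal L^*;\eta)\}.$$

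If $e\le\psi_m(24B\mathcal L^*;\eta)$, we are done. Otherwise $r=6Be$ satisfies $r\le6B\psi_m(8r;\eta)$, so $e\le r^*/(6B)$. ∎

### B Proof of Theorem 3

*The radii.* Let $K=\lceil L\rceil$. From $K-1<L$ we get $r_0\lambda^{K-2}<4B^2$. Hence we can choose $\mu>\lambda$ so close to $\lambda$ that the numbers

$$t_k=r_0\mu^{k-1}/\lambda,\qquad k=1,\dots,K,$$

are all smaller than $4B^2$. With $t_{K+1}=\infty$, we have

$$\max\{\lambda t_k,r_0\}=\lambda t_k\in[t_k,t_{k+1}),\qquad k=1,\dots,K.\tag{3}$$

*The class.* Take $N>Km$ distinct points, with $N$ so large that $a_k=\sqrt{t_k/(1-1/N)}\le2B$ for $1\le k\le K$. Set $a_0=0$. On $\mathcal W=\{0,1,\dots,K\}$ define

$$\ell(0;\mathbf z)=-B,\qquad \ell(k;\mathbf z)=-B+a_k\mathbf 1\{\mathbf z\ne\mathbf z_k\}\quad(1\le k\le K).$$

The losses lie in $[-B,B]$, and hypothesis $0$ minimizes $R_N$. The nonzero excess losses are $f_k=a_k\mathbf 1\{\mathbf z\ne\mathbf z_k\}$, and they satisfy

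$$E_Nf_k^2=t_k,\qquad (E_N-\hat E_m)f_k=a_k\Big(\frac{\mathbf 1\{\mathbf z_k\in\boldsymbol Z_m\}}{m}-\frac1N\Big).$$

Put $c=1/m-1/N>0$. The deviation of $f_k$ equals $ca_k$ if $\mathbf z_k\in\boldsymbol Z_m$, and is negative otherwise.

*The surrogate function.* Set $\psi_m(r;\eta)=0$ for $r<t_1$. For $t_k\le r<t_{k+1}$, set

$$\psi_m(r;\eta)=\begin{cases}ca_{k-1},&\eta\ge m/N,\\ ca_k,&\eta<m/N.\end{cases}$$

This is a meaningful surrogate function. For $r<t_1$, the supremum in (1) is $0$. For $t_k\le r<t_{k+1}$, it never exceeds $ca_k$, and it exceeds $ca_{k-1}$ only if $\mathbf z_k\in\boldsymbol Z_m$, which has probability $m/N$. Thus the assumptions of Theorem 1 hold.

*The failure probability.* Let $\delta=Cm/N\in(0,1)$. By (3), the proposed bound for $f_k$ is $\psi_m(\lambda t_k;m/N)=ca_{k-1}$. It is violated whenever $\mathbf z_k\in\boldsymbol Z_m$. By Bonferroni's inequality, the training set contains at least one of $\mathbf z_1,\dots,\mathbf z_K$ with probability at least

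$$\frac{Km}{N}-\binom K2\frac{m(m-1)}{N(N-1)}.$$

Since $K>C$, this exceeds $\delta$ for all sufficiently large $N$. ∎
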